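\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\e{\varepsilon}
\def\d{\delta}
\def\l{\lambda}
\def\La{\Lambda}
\def\tran{\mathsf{T}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The limits of one-step enrichment in neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random layer of $m$ rarely firing neurons makes $\d$-separated unit vectors almost orthogonal: their cosines drop to about $m^{-\d^2/4}$. We prove that, in the worst case and up to logarithmic factors, no choice of weights does better, even if the weights are fitted to the data. This holds for threshold, ReLU and winner-take-all layers, and it answers a 2020 question of Vershynin in the negative. By contrast, the ideal rate $m^{-1/2}$ is reached, up to logarithms, by two layers, and also by one fitted layer if cosines are measured in mean square. The lower bound rests on a noise stability theorem for families of halfspaces inside a small convex set, which we derive from the reverse log-Sobolev inequality.
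\end{abstract}

\maketitle

\section{Introduction}

How different can a layer of neurons make two similar inputs look? A network that stores many patterns benefits from first making them almost orthogonal, so that they do not interfere. Random connections and sparse activity accomplish this to some degree. But random connections know nothing about the patterns. Could a layer designed for a given data set do much better? Or is there a limit that only a second layer can overcome?

\subsection{Layers}
A layer of width $m$ is a map $\Phi:\R^d\to\R^m$ built from affine functions $\ell_i(x)=\ip{w_i}{x}-b_i$, $i=1,\ldots,m$. In a {\em threshold layer} and a {\em ReLU layer}, respectively,
$$
\Phi(x)_i=\one_{\{\ell_i(x)>0\}} \quad\text{and}\quad \Phi(x)_i=\ell_i(x)_+ .
$$
A {\em winner-take-all layer} has one more parameter $k\in\{1,\ldots,m\}$. It ranks the neurons by decreasing value of $\ell_i(x)$, breaking ties by index, and outputs $1$ at the first $k$ neurons and $0$ at the others. No restriction is placed on the weights $w_i$, the biases $b_i$ or the number of winners $k$.

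\subsection{Enrichment}
A set $X$ of $K$ unit vectors is {\em $\d$-separated} if $\|x-x'\|_2\ge\d$ for all distinct $x,x'\in X$. We measure how well a layer orthogonalizes $X$ by the {\em coherence}
$$
\coh(\Phi,X):=\max_{x\ne x'}\frac{\ip{\Phi(x)}{\Phi(x')}}{\|\Phi(x)\|_2\,\|\Phi(x')\|_2},
$$
which we set equal to $1$ if $\Phi$ vanishes at some point of $X$. If $K\ge2m$, the Welch bound shows that the coherence is at least of order $m^{-1/2}$, whatever the map $\Phi$.

Vershynin \cite{V} called the orthogonalization of data {\em enrichment}, and based his solution of Baum's memory capacity problem \cite{Baum} on it. His enrichment takes two random layers. The first lowers the coherence to $O(1/\log m)$, and the second brings it within logarithmic factors of $m^{-1/2}$. He asked whether a single threshold or ReLU layer, chosen for the given data, can always do the work of both, for instance when $\d=0.01$ \cite[Section~2.5]{V}.

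\subsection{The history of the problem}
The idea that sparse activity separates patterns goes back to the theories of the cerebellum of Marr \cite{Marr} and Albus \cite{Albus}. Its effect was computed for random weights and for certain structured weights in \cite{BS,LK}. Winner-take-all layers model the olfactory system of the fly \cite{DSN}.

Since \cite{V}, Rajput et al.\ \cite{RSPK} have improved the dependence of memory capacity on $\d$ by a deeper construction that avoids random enrichment. Random layers have been shown to make data linearly separable \cite{DGJS,GMS}, to make it linearly independent when the width is large compared with $K$ \cite{BRS}, and to orthogonalize it as the depth grows \cite{AAK}. All of these results analyze particular choices of weights. For fixed $\d$, we know of no earlier lower bound on coherence that covers all weights, apart from those valid for arbitrary vectors in $\R^m$.

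Exponents related to ours occur in locality-sensitive hashing \cite{AR}. The lower bounds in that area \cite{MNP,OWZ} show that nearby points cannot collide too often. We need the opposite conclusion, that they must collide often. This is false for general hash functions, so a proof has to use the geometry of neurons.

\subsection{Main result}
We determine the best coherence that one layer can guarantee.

\begin{theorem}\label{thm: main}
Let $m$ be larger than a suitable absolute constant, and let $0<\d^2\le 2-4/\log m$.
\begin{enumerate}
\item[(i)] There is a $\d$-separated set $X$ of at most $\exp(\log^C m)$ unit vectors, in dimension at most $\log^C m$, such that every threshold, ReLU or winner-take-all layer $\Phi$ of width $m$ satisfies
$$
\coh(\Phi,X)\ge m^{-\d^2/4}\log^{-C}m .
$$
\item[(ii)] For every $\d$-separated set $X$ of $K$ unit vectors, in any dimension, there is a layer $\Phi$ of width $m$ of each of the three kinds with
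$$
\coh(\Phi,X)\le m^{-\d^2/4}\log^4(mK).
$$
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

The new part is (i). Part (ii) is the Gaussian construction of \cite{V} with a tuned bias. Together they say that, in the worst case, training gains only logarithmic factors over random weights.

Padding with zeros places the set in (i) in $\R^m$, so Vershynin's question has a negative answer for every fixed $\d<\sqrt2$. For $\d=0.01$ the best rate is $m^{-0.000025}$, rather than $m^{-1/2}$.

\subsection{Must the data set be large?}
If $K\le m$, each point can have a neuron of its own, and the coherence is zero. With the normalization used in \cite{V}, where inner products are compared with the smallest output norm, the obstruction appears just past this trivial range. It then holds for every {\em monotone layer}, that is, every map $\Phi(x)_i=\phi_i(\ip{w_i}{x})$ with nonnegative nondecreasing functions $\phi_i$.

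\begin{theorem}[Small data sets]\label{thm: small}
Let $m$ and $\d$ be as in Theorem~\ref{thm: main}. There is a set $X$ of at most $3m\log^5m$ unit vectors, in dimension at most $C\log^3m$, with $|\ip{x}{x'}|\le1-\d^2/2$ for all distinct $x,x'\in X$, such that every monotone layer of width $m$ satisfies
$$
\max_{x\ne x'}\ip{\Phi(x)}{\Phi(x')}\ \ge\ \frac{c\,m^{-\d^2/4}}{1+\d\sqrt{\log m}}\ \min_x\|\Phi(x)\|_2^2 .
$$
\end{theorem}

This shows that neither enrichment step of \cite{V} can be much improved. The first step \cite[Theorem~5.2]{V} reaches inner products $\e$ from separation $C\sqrt{\log(1/\e)/\log m}$. For small $\e$, this separation is necessary up to a constant factor. The second step \cite[Theorem~5.4]{V} reaches $C\log^2(mK)/\sqrt m$ from inner products $c/\log m$. This hypothesis cannot be relaxed beyond $C\log\log m/\log m$.

\subsection{Related notions of enrichment}
Theorem~\ref{thm: main} concerns the worst pair of points and a single layer. Both restrictions are essential. For a typical pair, the answer to Vershynin's question is positive, up to a logarithm.

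\begin{theorem}[Enrichment in mean square]\label{thm: mean}
Let $X$ be a $\d$-separated set of $K\ge2$ unit vectors, in any dimension, where $0<\d\le\sqrt2$. For every $m$ there is a threshold layer $\Phi$ of width $m$, nonzero on $X$, such that
$$
\frac1K\sum_{x'\ne x}\frac{\ip{\Phi(x)}{\Phi(x')}^2}{\|\Phi(x)\|_2^2\,\|\Phi(x')\|_2^2}\le\frac{C\log K}{\d^2m}
\quad\text{for every } x\in X.
$$
\end{theorem}

A second layer helps even more. One layer needs separation of order $1/\sqrt{\log m}$ to reach a small constant in Theorem~\ref{thm: small}. Two layers come within logarithmic factors of the ideal rate from an exponentially smaller separation.

\begin{proposition}[Two layers]\label{prop: two}
Let $m$ be large, and let $X$ be a $\d$-separated set of $K\ge2$ unit vectors with $\d\ge\log^4(mK)/m$. Then some composition of two threshold layers of width $m$ has coherence at most $3\log^4(mK)/\sqrt m$ on $X$.
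\end{proposition}

Here separation of order $1/m$ is necessary, since a threshold layer takes only $O(m)$ values on a circle.

\section{The method}

\subsection{Where the exponent comes from}
Our data consist of random pairs of points with correlation $\rho\approx1-\d^2/2$. Suppose for a moment that every point activates about $k$ of the $m$ threshold neurons. Some two points share a neuron, so the coherence is at least about $1/k$. On the other hand, a halfspace of Gaussian measure $k/m$ that contains one point of a pair contains the other with probability about $(k/m)^\kappa$, where $\kappa=(1-\rho)/(1+\rho)$. Thus the coherence should be at least
$$
\max\big(1/k,\ (k/m)^\kappa\big)\ge m^{-(1-\rho)/2}\approx m^{-\d^2/4}.
$$
Averaging over the pairs turns this into a proof of Theorem~\ref{thm: small}.

\subsection{The effect of normalization}
Averaging cannot prove Theorem~\ref{thm: main}. Consider the ReLU layer $\Phi(x)_i=R^i(x_1-b_i)_+$, where $b_1<\cdots<b_m$ and $R$ is huge. After normalization, its output is nearly the indicator vector of the slab $b_i<x_1\le b_{i+1}$ that contains $x$. For fixed $\rho$, the average cosine of a correlated pair can then be as small as $O(1/m)$.

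We therefore restrict the layer to a convex set on which its norm is under control. That set may have measure about $1/m$, and its walls may cut the halfspaces down to thin slivers that noise easily escapes. Our main technical result, Theorem~\ref{thm: overlap}, says that the predicted overlap occurs all the same, with probability $\exp(-\log^C m)$.

\subsection{Pinning}
To prove it, we reveal a few randomly chosen active neurons, together with their approximate values. Then we resample the point given this information and a noisy copy of it. The two points nearly agree in the revealed directions. In the remaining directions, a typical active halfspace turns out to contain the point as deeply as it would if there were no walls. The reverse log-Sobolev inequality gives this depth with the exact constant, and the constant determines the exponent.

Simplifying a measure by revealing a few random observations is known as pinning \cite{Mon,RT}, and the use of Gaussian observations is familiar from stochastic localization \cite{Eldan,EM}. We also borrow a leave-one-out estimate from the analysis of leverage scores \cite{CLMMPS}.

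\subsection{Further observations and questions}
We have made no attempt to optimize the powers of the logarithms, which are large. We do not know whether a set of polynomial size can be used in Theorem~\ref{thm: main}(i). Note also that the lower bounds concern the outputs of the layer itself. The proof of Proposition~\ref{prop: two} shows that an affine map applied after the layer can evade them. In particular, they are not upper bounds on memory capacity.

\subsection{The rest of the paper}
Section~\ref{s: chords} constructs the data, and Section~\ref{s: averaging} proves Theorem~\ref{thm: small}. Sections~\ref{s: resampling} and~\ref{s: overlap} establish noise stability inside a convex set. Section~\ref{s: assembly} deduces Theorem~\ref{thm: main}(i), and Section~\ref{s: constructions} proves the three upper bounds.

We write $C,c$ for positive absolute constants that may change from line to line, and $\gamma$ for the standard Gaussian measure and its density. A {\em halfspace} may be open, closed, empty or all of $\R^d$. In Sections~\ref{s: chords}--\ref{s: assembly}, $m$ is large and
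$$
\La:=\log m,\quad \rho:=1-\frac{\d^2}2-\frac1\La,\quad \kappa:=\frac{1-\rho}{1+\rho},\quad s:=\frac\rho{1-\rho},\quad \eta:=m^{-(1-\rho)/2}.
$$
Thus $1/\La\le\rho\le1-1/\La$, $\eta=e^{-1/2}m^{-\d^2/4}$ and $(m\eta)^{-\kappa}=\eta$.

To {\em resample} a random vector $x$ given some observation is to draw a conditionally independent copy $x'$ from its conditional distribution. By Jensen's inequality, for any set $E$,
\begin{equation}\label{eq: square}
\P\{x,x'\in E\}\ge\P\{x\in E\}^2 .
\end{equation}
A {\em correlated pair} $(g,g')$ is obtained by resampling $g\sim\gamma$ given $g+N(0,I_d/s)$. Equivalently, $g'=\rho g+\sqrt{1-\rho^2}\,\xi$ for an independent $\xi\sim\gamma$.

\section{Chords}\label{s: chords}

Our arguments use convexity and take place in Gaussian space, but the data must lie on a sphere. To pass between the two, we intersect the segment $[g,g']$ with a sphere. Any convex set that contains $g$ and $g'$ then contains both points of intersection.

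\begin{lemma}[The data]\label{lem: data}
Let $(g_j,g'_j)$, $j\le N$, be independent correlated pairs in $\R^d$, where $N\ge2$ and $d\ge C\La^2\log N$. Put $\e:=1/(5\La)$ and $r^2:=(1-\e)d$. With probability at least $0.9$, each segment $[g_j,g'_j]$ meets the sphere $\|x\|_2=r$ in two points, and any two of these $2N$ points satisfy $|\ip{x}{x'}|\le(1-\d^2/2)r^2$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and a union bound, with probability at least $0.9$ all inner products and squared norms of the $2N$ Gaussian vectors are within $\e d$ of their means. Then the endpoints of each segment have norm at least $r$. Its midpoint has squared norm at most $((1+\rho)/2+\e)d<r^2$. So there are two points of intersection $x,x'$.

Their inner product is positive, since $\ip{g_j}{g_j'}>0$. If $h$ is the distance from the origin to their line, then
$$
\frac{\ip{x}{x'}}{r^2}=\frac{2h^2}{r^2}-1\le\frac{\rho+3\e}{1-\e}\le\rho+5\e=1-\frac{\d^2}2 .
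$$
For points on different segments, bilinearity gives $|\ip{x}{x'}|\le\e d\le(1-\d^2/2)r^2$.
\end{proof}

Dividing the points by $r$ gives a $\d$-separated set of unit vectors. The factor $r$ can be absorbed into the weights, so we keep the points on the sphere of radius $r$ and call this set $X$.

To treat all layers at once, we use the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Theorem~5.1]{BBL}. Consider $N\ge2$ independent samples from a distribution $P$, and a class of sets of VC dimension at most $v$. With probability at least $0.9$, every set $E$ in the class satisfies
\begin{equation}\label{eq: VC}
\tfrac12NP(E)-Cv\log N\le\#\{\text{samples in }E\}\le2NP(E)+Cv\log N .
\end{equation}

\section{Averaging}\label{s: averaging}

\begin{proof}[Proof of Theorem~\ref{thm: small}]
Use Lemma~\ref{lem: data} with $N=\lceil m\La^5\rceil$ and $d=\lceil C\La^3\rceil$. Put
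$$
p:=\frac1{m\eta},\qquad \theta:=\frac{c\,\eta}{1+\d\sqrt\La}.
$$

{\em Step 1. One halfspace.}
We claim that
\begin{equation}\label{eq: one halfspace}
\P\{g,g'\in H\}\ge\theta\,\gamma(H)\quad\text{for every halfspace $H$ with }\gamma(H)\ge p.
\end{equation}
If $\gamma(H)\ge1/2$, this follows from \eqref{eq: square}. Otherwise we may take $H=\{x_1>b\}$ with $b>0$ and $e^{-b^2/2}\ge p$. If $g_1>b$ and $\xi_1>b\sqrt\kappa$, then $g_1'>b$. The event $\xi_1>b\sqrt\kappa$ has probability at least $ce^{-\kappa b^2/2}/(1+b\sqrt\kappa)$. Since $e^{-\kappa b^2/2}\ge p^\kappa=\eta$ and $\kappa b^2\le\d^2\La+2$, the claim follows.

\smallskip
{\em Step 2. All halfspaces.}
Let $n(H)$ be the number of data points in $H$, and let $e(H)$ be the number of segments with both data points in $H$. Apply \eqref{eq: VC} to the events $\{g\in H\text{ or }g'\in H\}$ and $\{g,g'\in H\}$, which form a class of VC dimension $O(d)$. We obtain a set $X$ for which
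$$
n(H)\le8N\gamma(H)+C\La^4,\qquad e(H)\ge\tfrac12N\,\P\{g,g'\in H\}-C\La^4
$$
for all $H$. The error terms are negligible compared with $N\theta p\ge c\La^{9/2}$. So if $n(H)\ge10pN$, then $\gamma(H)\ge p$ and $n(H)\le10N\gamma(H)$. By \eqref{eq: one halfspace},
\begin{equation}\label{eq: all halfspaces}
e(H)\ge\theta\,n(H)/40\quad\text{whenever } n(H)\ge10pN.
\end{equation}

\smallskip
{\em Step 3. Truncation.}
We may scale $\Phi$ so that $\min_{x\in X}\|\Phi(x)\|_2=1$. Let $\alpha$ be the largest inner product of the outputs at two distinct points, and assume that $\alpha\le\eta/20$, since otherwise we are done. Let $t_i$ be the $\lceil10pN\rceil$-th largest value of neuron $i$ on $X$, and put $\Psi(x)_i:=\min(\Phi(x)_i,t_i)$.

For each neuron, discard one data point at which it is largest. At all remaining points, $\Phi(x)_i^2\le\alpha$ for all $i$. Each neuron is truncated at fewer than $10pN$ points, so
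$$
\sum_{x\in X}\|\Psi(x)\|_2^2\ge(2N-m)-10pNm\alpha\ge N .
$$

\smallskip
{\em Step 4. Summation.}
For $t\le t_i$, the halfspace $H_{i,t}=\{x:\Phi(x)_i\ge t\}$ contains at least $10pN$ data points. Sum the inner products of the outputs over the $N$ segments and use \eqref{eq: all halfspaces}:
$$
N\alpha\ge\sum_i\int_0^{t_i}2t\,e(H_{i,t})\,dt\ge\frac\theta{40}\sum_i\int_0^{t_i}2t\,n(H_{i,t})\,dt=\frac\theta{40}\sum_{x\in X}\|\Psi(x)\|_2^2 .
$$
Hence $\alpha\ge\theta/40$.
\end{proof}

\section{Resampling}\label{s: resampling}

In Sections~\ref{s: resampling}--\ref{s: assembly}, the dimension is $d:=\lceil\La^{26}\rceil$.

\subsection{Resampling on the line}
We first bound the probability that a positive random variable stays positive when resampled. The quantity $J$ below is a regularized inverse square of its typical positive value.

\begin{lemma}[One dimension]\label{lem: line}
Suppose the density of $y$ is $e^{-t^2/2}$ times a log-concave function, and $P:=\P\{y>0\}>0$. Let $y'$ be resampled given $y+N(0,1/s)$. If
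$$
J:=\frac1{\E y_+^2}\,\E\frac{y_+^2}{y^2+\La^{-4}}\le2\La,
$$
then $\P\{y>0,\ y'>0\}\ge c\La^{-2}e^{-\kappa J}P$.
\end{lemma}

\begin{proof}
By \eqref{eq: square}, we may assume that $P\le\La^{-2}$. Then $0$ is interior to the support of the density $p$ of $y$. Put $h:=p(0)/P$ and $\l:=-(\log p)'(0+)$.

\smallskip
{\em Step 1. A rough bound on $h$.}
The tail $F(t)=\P\{y>t\}$ is log-concave, so $F(t)e^{ht}$ is nonincreasing for $t\ge0$. Write $\E y_+^2=\int_0^\infty2tF$ and $\E y_+^4=\int_0^\infty4t^3F$. Comparison with the exponential tail gives
\begin{equation}\label{eq: moments}
\E y_+^2\le2P/h^2,\qquad \E y_+^4\le(12/h^2)\E y_+^2 .
\end{equation}
By Jensen's inequality, $J\ge(12/h^2+\La^{-4})^{-1}$. Hence $h^2\le48\La$.

\smallskip
{\em Step 2. A sharp bound on $\l$.}
The assumption on the density gives
$$
p(t)\le\tilde p(t):=p(0)e^{-\l t-t^2/2}\quad\text{for all }t.
$$
If $\l\le1$, integrating over $t<0$ yields $1-P\le Cp(0)=ChP\le C\La^{-3/2}$, which is false. So $\l>1$. Thus $p\le p(0)$ on $[0,\infty)$ and $P\le p(0)/\l$, that is, $1<\l\le h$. Moreover,
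$$
\E\frac{y_+^2}{y^2+\La^{-4}}=P-\int_0^\infty\frac{p(t)\,dt}{1+\La^4t^2}\ge P\,(1-2h\La^{-2}).
$$
Together with \eqref{eq: moments}, this gives $J\ge h^2/2-h^3\La^{-2}\ge\l^2/2-1$.

\smallskip
{\em Step 3. Gaussian comparison.}
Let $\varphi$ be the density of $N(0,1/s)$. The joint density of $(y,y')$ is
$$
p(t)p(t')\int\frac{\varphi(z-t)\varphi(z-t')}{(p*\varphi)(z)}\,dz\ \ge\ p(t)p(t')\,\frac{Q(t,t')}{\tilde p(t')}.
$$
Here we replaced $p$ by $\tilde p$ in the denominator, and $Q$ is the resampling kernel for the distribution $N(-\l,1)$, whose density is proportional to $\tilde p$. So $Q(t,\cdot)$ is the density of $N(\rho t-(1-\rho)\l,\,1-\rho^2)$. For $t,t'\in W:=(0,1/\La)$ we have $\tilde p(t')\le p(0)=hP$ and
$$
Q(t,t')\ge c\exp\Big(-\frac{((1-\rho)\l+1/\La)^2}{2(1-\rho^2)}\Big)\ge ce^{-\kappa\l^2/2}\ge ce^{-\kappa J}.
$$
Also, $\P\{y\in W\}\ge P(1-e^{-h/\La})\ge Ph/(2\La)$. Integrate over $W\times W$ and use $h>1$.
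\end{proof}

\subsection{Resampling in a convex set}
Write $\ent$ for differential entropy. We use the {\em reverse log-Sobolev inequality} of Artstein-Avidan, Klartag, Sch\"utt and Werner \cite{AKSW}, in the form of \cite[Theorem~1]{CFGLSW}, which requires no smoothness. If $x$ has density $e^{-\psi}$ for a convex function $\psi:\R^d\to\R\cup\{\infty\}$, then
\begin{equation}\label{eq: reverse}
\E\log\det\nabla^2\psi(x)\le2\big(\ent(\gamma)-\ent(x)\big),
\end{equation}
where the Hessian is defined almost everywhere in the sense of Alexandrov.

\begin{proposition}[Stability in a convex set]\label{prop: key}
Let $V\subset\R^d$ be a bounded convex set with $\gamma(V)\ge m^{-3}$, and let $x\sim\gamma(\,\cdot\mid V)$. Let $\ell_i=\ip{w_i}{\cdot}-b_i$, $i\le m$, be nonconstant affine functions with $\ell_i\le1$ on $V$. Put
$$
f_i:=(\ell_i)_+^2,\qquad k:=\E\sum_if_i(x).
$$
Assume that $k\ge1$ and that $\sum_if_i\le\La^4k$ on $V$. Then, with probability at least $\exp(-\La^{23})$, a correlated pair satisfies
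\begin{equation}\label{eq: good pair}
g,g'\in V,\qquad\#\{i:\ \ell_i(g)>0,\ \ell_i(g')>0\}\ge\La^{-4}k\,(k/m)^\kappa .
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1. Entropy controls the active weights.}
The standard bound for the lower tail of $\chi^2_d$ gives $\P\{d-\|x\|_2^2\ge2\sqrt{dt}\}\le m^3e^{-t}$. Therefore
$$
\ent(\gamma)-\ent(x)=\log\frac1{\gamma(V)}+\frac12\E\big(d-\|x\|_2^2\big)\le C\sqrt{d\La}=:\Delta .
$$
Put $\beta:=\Delta/k$. Given $x$, let $\pi_1,\ldots,\pi_m$ be independent Poisson variables with means $\beta f_i(x)$. The mutual information of $x$ and $\pi$ is at most the expected relative entropy of the conditional law of $\pi$ with respect to any fixed law. Choosing independent Poisson variables with mean $\beta k/m$ for that law, and using $f_i\le1$, we get
$$
I(x;\pi)\le\beta\,\E\sum_if_i(x)\log\frac{mf_i(x)}k\le\Delta\log\frac mk .
$$

Given $\pi$, the vector $x$ lies in the convex subset of $V$ where $\ell_i>0$ for all $i$ with $\pi_i>0$. Its conditional density there is $e^{-\psi}$, where
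$$
\psi(x)=\tfrac12\|x\|_2^2+\beta\sum_if_i(x)-2\sum_{i:\,\pi_i>0}\pi_i\log\ell_i(x)+\mathrm{const}.
$$
Every term is convex. Almost everywhere, $\nabla^2\psi\succeq I+2\beta G$, where $G(x):=\sum_{i:\,\ell_i(x)>0}w_iw_i^\tran$. The average entropy of these conditional distributions is $\ent(x)-I(x;\pi)$. Applying \eqref{eq: reverse} to each of them and averaging, we obtain
\begin{equation}\label{eq: logdet}
\E\log\det\big(I+2\beta G(x)\big)\le2\beta k\big(1+\log(m/k)\big).
\end{equation}

\smallskip
{\em Step 2. Pinning.}
Now take a larger sample. Given $x$, let $\nu_1,\ldots,\nu_m$ be independent Poisson variables with means $2\La^4\beta f_i(x)$. Define
$$
M:=I+m^2\sum_i\nu_iw_iw_i^\tran,\qquad q_i:=w_i^\tran M^{-1}w_i,\qquad y_i:=\ell_i(x)/\sqrt{q_i}.
$$
Note that $M$ and $q_i$ depend only on $\nu$. We claim that
\begin{equation}\label{eq: depth}
\E\sum_i\frac{f_i(x)}{y_i^2+\La^{-4}}\le k\big(2+\log(m/k)\big).
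\end{equation}

Put $\tilde f_i:=\max(f_i(x),m^{-2})$, $a_i:=w_i/(\La^4\tilde f_i)^{1/2}$ and $\tilde M:=I+\sum_i\nu_ia_ia_i^\tran$. Then $\tilde M\preceq M$ and $\E[\tilde M\mid x]\preceq I+2\beta G(x)$. Since $1-1/t\le\log t$ and $\log\det$ is concave,
$$
\E\sum_i\nu_i\,a_i^\tran\tilde M^{-1}a_i=\E\tr(I-\tilde M^{-1})\le\E\log\det\tilde M\le\E\log\det\big(I+2\beta G(x)\big).
$$
A Poisson variable $Z$ satisfies $\E Z\phi(Z)=\E Z\cdot\E\phi(Z+1)$. Apply this to each $\nu_i$, conditionally on $x$ and the other counts. By the Sherman--Morrison formula, the left side equals
$$
\E\sum_i2\La^4\beta f_i(x)\,\frac{t_i}{1+t_i},\quad\text{where}\quad t_i:=a_i^\tran\tilde M^{-1}a_i\ge\frac{q_i}{\La^4\tilde f_i}.
$$
So \eqref{eq: logdet} gives
$$
\E\sum_i\frac{f_i(x)}{\tilde f_i/q_i+\La^{-4}}\le k\big(1+\log(m/k)\big).
$$
If $f_i(x)\ge m^{-2}$, then $\tilde f_i/q_i=y_i^2$. The other indices contribute at most $\La^4/m\le k$ to the left side of \eqref{eq: depth}. The claim follows.

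\smallskip
{\em Step 3. The coupling.}
For each $i$, make $\nu_i$ independent measurements of the form $\sqrt{1+s}\,m\,\ell_i(x)+N(0,1)$. Let $\omega$ consist of $\nu$ and these measurements. Also observe $z:=x+N(0,I/s)$, and let $x'$ be resampled given $(\omega,z)$.

Condition on $\nu$. As in Step 1, the density of $x$ is now $e^{-\|x\|_2^2/2}$ times a log-concave function. Up to known shifts and scalings, the remaining observations have the form $Ax+N(0,I)$, with precision matrix
$$
S:=A^\tran A=sI+(1+s)(M-I)=(1+s)M-I .
$$
They affect the conditional distribution of $x$ only through a sufficient statistic with law $N(Sx,S)$. So the law of $(x,x')$ is the same for all Gaussian observations with precision $S$.

Fix $i$ and put $u:=w_i/\sqrt{q_i}$. Then $u^\tran M^{-1}u=1$, so $uu^\tran\preceq M$. Hence $S_1:=S-suu^\tran$ satisfies
$$
S_1\succeq M-I\succeq0,\qquad I+S_1\succeq uu^\tran .
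$$
We may therefore replace the observations by two conditionally independent ones: the first has precision $S_1$, and the second is $y_i+N(0,1/s)$. Let $\FF_i$ be generated by $\nu$ and the first observation. Given $\FF_i$, the density of $x$ is $\exp(-x^\tran(I+S_1)x/2)$ times a log-concave function, and hence $e^{-y_i^2/2}$ times a log-concave function. Marginals of log-concave functions are log-concave. Thus, conditionally on $\FF_i$, the variables $y_i$ and $y_i':=\ell_i(x')/\sqrt{q_i}$ are as in Lemma~\ref{lem: line}, with $J$ equal to
$$
J_i:=\E\Big[\frac{f_i(x)}{y_i^2+\La^{-4}}\Bigm|\FF_i\Big]\Big/\E[f_i(x)\mid\FF_i].
$$
(Outcomes on which the denominator vanishes contribute nothing below.)

Put $J_0:=3+\log(m/k)\le2\La$. By \eqref{eq: depth} and Markov's inequality,
$$
\sum_i\E f_i(x)\one_{\{J_i>J_0\}}\le k\,(J_0-1)/J_0 .
$$
Since $f_i(x)\le\one_{\{y_i>0\}}$, it follows that $\sum_i\P\{y_i>0,\ J_i\le J_0\}\ge k/J_0$. Lemma~\ref{lem: line} now gives
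$$
\E\#\{i:\ \ell_i(x)>0,\ \ell_i(x')>0\}\ge c\La^{-2}e^{-\kappa J_0}\,k/J_0\ge c\La^{-3}k\,(k/m)^\kappa .
$$
This count never exceeds $m$. So, if $E$ is the set of pairs that satisfy \eqref{eq: good pair}, then
\begin{equation}\label{eq: coupled}
\P\{(x,x')\in E\}\ge\La^{-4}(k/m)^{1+\kappa}\ge m^{-3}.
\end{equation}

\smallskip
{\em Step 4. Removing the pins.}
Given $x$, the number of measurements in $\omega$ is Poisson with mean at most $2\La^8\Delta$. Put $R:=\lceil20\La^8\Delta\rceil$. Let $\Omega$ be the set of all $\omega$ with at most $R$ measurements, each lying in $[-m^2,m^2]$. A measured neuron has $0<\ell_i(x)\le1$, and $1+s\le\La$. Hence $\P\{\omega\notin\Omega\}\le m^{-4}$.

Write $p$ for densities, using counting measure for $\nu$ and Lebesgue measure for everything else. Then $p(\omega\mid x)\le1$, and $\Omega$ has measure at most $(m+1)^R(2m^2)^R\le m^{4R}$. Let $p_0$ be the density of $g+N(0,I/s)$ for $g\sim\gamma$. Integrating over $\Omega\times\R^d$, we see that
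$$
\P\big\{p(\omega,z)<m^{-4R-4}p_0(z)\big\}\le2m^{-4}.
$$
Outside this event, since $p(x)\le m^3\gamma(x)$, the joint density of $(x,x',z,\omega)$ is
$$
\frac{p(x)p(z|x)p(\omega|x)\cdot p(x')p(z|x')p(\omega|x')}{p(\omega,z)}
\le m^{4R+10}\,\frac{\gamma(x)p(z|x)\,\gamma(x')p(z|x')}{p_0(z)}\,p(\omega|x').
$$
Integrating the right side over $\omega$ and $z$ gives $m^{4R+10}$ times the density of a correlated pair. By \eqref{eq: coupled},
$$
\P\{(g,g')\in E\}\ge(m^{-3}-2m^{-4})\,m^{-4R-10}.
$$
It remains to note that $R\La\le C\La^{19/2}\sqrt d\le C\La^{45/2}$.
\end{proof}

\section{Overlap}\label{s: overlap}

We now restate Proposition~\ref{prop: key} in terms of halfspaces alone. Let $B$ be the ball of radius $2\sqrt d$ centered at the origin, so that $\gamma(B)\ge3/4$.

\begin{lemma}[Few points are shallow]\label{lem: shallow}
Let $D\subset B$ be convex, and let $\ell$ be an affine function with $\ell\ge0$ on $D$ and $\sup_D\ell=1$. Then $\gamma(D\cap\{\ell<\e\})\le3\e d\,\gamma(D)$ for all $\e\in(0,1)$.
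\end{lemma}

\begin{proof}
We may assume that $D$ is closed, and choose $x^*\in D$ with $\ell(x^*)=1$. The map $x\mapsto(1-\e)x+\e x^*$ sends $D$ into $D\cap\{\ell\ge\e\}$ and increases the squared norm by at most $4\e d$. So its image has measure at least $(1-\e)^de^{-2\e d}\gamma(D)\ge(1-3\e d)\gamma(D)$.
\end{proof}

\begin{theorem}[Overlap]\label{thm: overlap}
Let $A\subset B$ be a Borel set with convex hull $U$, such that
$$
\gamma(A)\ge m^{-2},\qquad\gamma(A)\ge\La^{-3}\gamma(U).
$$
Let $n\ge1$, and suppose that each point of $A$ lies in at least $n/d$ and at most $n$ of the halfspaces $H_1,\ldots,H_m$. Then, with probability at least $\exp(-\La^{23})$, the segment $[g,g']$ is contained in $U$ and in at least $d^{-10}\eta n$ of these halfspaces.
\end{theorem}

\begin{proof}
{\em Step 1. From halfspaces to affine functions.}
By Carath\'eodory's theorem, each point of $U$ is a convex combination of $d+1$ points of $A$. A halfspace that contains it must contain one of them. So
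\begin{equation}\label{eq: cara}
\text{each point of $U$ lies in at most $(d+1)n$ of the halfspaces.}
\end{equation}
If $\gamma(H_i\cap U)>0$, choose a nonconstant affine function $\ell_i$ with $\sup_U\ell_i=1$ such that, within $U$, we have $\{\ell_i>0\}\subset H_i\subset\{\ell_i\ge0\}$. Otherwise choose any nonconstant $\ell_i$ that is negative on $U$. Put $F:=\sum_i(\ell_i)_+^2$.

Let $x\sim\gamma(\,\cdot\mid U)$. By Lemma~\ref{lem: shallow} and \eqref{eq: cara}, the expected number of $i$ with $x\in H_i$ and $\ell_i(x)<d^{-4}$ is at most $6n/d^2$. This number exceeds $n/(2d)$ with probability at most $12/d$, while $x\in A$ with probability at least $\La^{-3}$. Hence
$$
\P\big\{nd^{-9}/2\le F(x)\le2dn\big\}\ge\La^{-3}/2 .
$$

\smallskip
{\em Step 2. Choosing a level.}
The last interval is covered by $O(\log d)$ dyadic intervals. So there is $t\ge nd^{-9}/2$ with $\P\{t\le F(x)\le2t\}\ge2\La^{-4}$. The set $V:=U\cap\{F\le2t\}$ is convex and has $\gamma(V)\ge m^{-3}$. The mean $k$ of $F$ under $\gamma(\,\cdot\mid V)$ satisfies
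$$
k\ge2\La^{-4}t\ge\La^{-4}d^{-9}n,
$$
and in particular $F\le\La^4k$ on $V$.

\smallskip
{\em Step 3. Two cases.}
If $k\ge1/\eta$, then $k\ge1$ and $(k/m)^\kappa\ge\eta$. Proposition~\ref{prop: key} yields at least $\La^{-4}k\eta\ge d^{-10}\eta n$ common halfspaces. If $k<1/\eta$, then $d^{-10}\eta n<1$, and one common halfspace is enough. The halfspaces cover $A$, so $\gamma(H_i\cap U)\ge m^{-3}$ for some $i$. By \eqref{eq: square}, this set contains $g$ and $g'$ with probability at least $m^{-6}$. In both cases, convexity extends the conclusion from the endpoints to the segment.
\end{proof}

\section{Assembly}\label{s: assembly}

We first treat one fixed layer, and then all layers together.

\begin{proposition}[One layer]\label{prop: one layer}
Let $\Phi:\R^d\to\R^m$ be a threshold, ReLU or winner-take-all layer. With probability at least $\exp(-\La^{23})$, all points $x,x'\in[g,g']$ satisfy
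\begin{equation}\label{eq: cosine}
\ip{\Phi(x)}{\Phi(x')}\ge d^{-12}\eta\,\|\Phi(x)\|_2\,\|\Phi(x')\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1. Controlling the norm.}
Let $\Phi$ be a threshold or ReLU layer. The set $\{\Phi=0\}$ is convex. If its measure is at least $1/2$, the conclusion follows from \eqref{eq: square}. So assume that $\gamma(B\cap\{\Phi\ne0\})\ge1/4$.

We claim that there is a convex set $D\subset B$ with $\gamma(D)\ge1/(4m)$, on a quarter of whose measure $\|\Phi\|_2$ is positive and varies by a factor of at most $m$. For a threshold layer, take $D=B$. For a ReLU layer, let $D$ be the part of $B$ where the $j$-th output is positive and maximal, with $j$ chosen to maximize $\gamma(D)$. On $D$, the function $\|\Phi\|_\infty$ is affine. By Lemma~\ref{lem: shallow}, it is within a factor $6d$ of its supremum on half of $D$. There $\|\Phi\|_2$ varies by a factor of at most $6d\sqrt m\le m$.

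\smallskip
{\em Step 2. Threshold and ReLU layers.}
By Step 1, there is $t>0$ such that $t/2\le\|\Phi(x)\|_2\le t$ on a fraction $c/\La$ of $D$. For such $x$, the coordinates that are at most $2t/m$ contribute at most $4t^2/m$ to the squared norm. So some $a=2^{-j}t$ with $1\le j\le\log_2m$ satisfies
$$
a^2\cdot\#\{i:\ \Phi(x)_i>a\}\ge ct^2/\La .
$$
The same $a$ works on a subset $A$ of these points with $\gamma(A)\ge c\La^{-2}\gamma(D)$. Theorem~\ref{thm: overlap} applies to $A$, the halfspaces $H_i=\{x:\Phi(x)_i>a\}$ and $n=t^2/a^2$.

At a convex combination of $d+1$ points of $A$, each output is at most its largest value at those points. Thus $\|\Phi\|_2^2\le(d+1)t^2$ on $U$. On the event of Theorem~\ref{thm: overlap}, the left side of \eqref{eq: cosine} is at least $a^2d^{-10}\eta n=d^{-10}\eta t^2$. This proves \eqref{eq: cosine}.

\smallskip
{\em Step 3. Winner-take-all layers.}
Here $\|\Phi\|_2^2=k$ everywhere. Some neuron ranks first on a convex set of measure at least $1/m$, and on that set all cosines are at least $1/k$. By \eqref{eq: square}, this settles the case $k\le d$.

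If $k>d$, put $n:=\lfloor k/(d+1)\rfloor\ge k/(4d)$. Following Clarkson and Shor \cite{CS}, select each neuron independently with probability $1/n$. For each $x$, the best selected neuron has rank in $[n/2,n]$ with probability at least $1/(2e)$. Fix a selection for which this holds on a set $A_0\subset B$ with $\gamma(A_0)\ge1/8$.

Let $D_j$ be the part of $B$ where $j$ is the best selected neuron. These sets are convex and partition $B$. So for some $j$, the set $A:=A_0\cap D_j$ satisfies $\gamma(A)\ge(\gamma(D_j)+1/m)/16$. Let $H_i$ be the halfspace on which neuron $i$ ranks no lower than neuron $j$. The number of $H_i$ that contain $x$ is the rank of $j$ at $x$, so Theorem~\ref{thm: overlap} applies. By \eqref{eq: cara}, this rank is at most $k$ on $U$. Hence neuron $i$ wins on all of $H_i\cap U$, and the cosines on the segment are at least $d^{-10}\eta n/k\ge d^{-12}\eta$.
\end{proof}

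\begin{proof}[Proof of Theorem~\ref{thm: main}(i)]
Take $N=\lceil\exp(2\La^{23})\rceil$ in Lemma~\ref{lem: data}, which is allowed since $d\ge\La^{26}$. For a layer $\Phi$, let $E_\Phi$ be the set of pairs $(g,g')$ with the following property: if $[g,g']$ meets the sphere of radius $r$ in two points, then these points satisfy \eqref{eq: cosine}. By Proposition~\ref{prop: one layer}, each $E_\Phi$ has probability at least $\exp(-\La^{23})$.

By a theorem of Goldberg and Jerrum \cite{GJ}, a class of sets with $a$ real parameters, in which membership is decided by $b$ arithmetic operations and comparisons, has VC dimension $O(ab)$. Given the two points on the sphere, the square of inequality \eqref{eq: cosine} is decided by $O(m^2)$ such operations on $O(md)$ parameters. So the sets $E_\Phi$ form a class of VC dimension at most $m^4$.

By \eqref{eq: VC}, with probability at least $0.9$ every $E_\Phi$ contains one of the $N$ pairs. Fix a sample for which this and the conclusion of Lemma~\ref{lem: data} both hold. Then every layer has $\coh(\Phi,X)\ge d^{-12}\eta\ge m^{-\d^2/4}\La^{-C}$.
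\end{proof}

\section{Constructions}\label{s: constructions}

\subsection{One random layer}

\begin{proof}[Proof of Theorem~\ref{thm: main}(ii)]
Put $L:=\log(mK)$. We may assume that $m^{\d^2/4}\ge L^4$, since the bound is trivial otherwise. Take independent $w_i\sim\gamma$ and a common bias $b>0$ with $b^2=(2-\d^2/2)\log m$.

If a neuron is active at distinct points $x,x'\in X$, then $\ip{w_i}{x+x'}>2b$. Since $\|x+x'\|_2^2\le4-\d^2$, this has probability at most $1/m$. On the other hand,
$$
\P\{\ip{w_i}{x}>b+1/b\}\ge ce^{-b^2/2}/b\ge c\,m^{\d^2/4-1}/\sqrt L .
$$
By Chernoff's inequality and a union bound, the following three events hold together with positive probability. Any two points share at most $CL$ active neurons. Each point has $\ell_i(x)>1/b$ for at least $k:=\lceil cm^{\d^2/4}/\sqrt L\rceil$ indices. Finally, $\ell_i(x)\le C\sqrt L$ for all $i$ and all $x\in X$.

The threshold layer then has coherence at most $CL/k$. So does the layer with $k$ winners, since all its winners are active. The ReLU layer has coherence at most $CL^2b^2/k\le CL^{7/2}m^{-\d^2/4}$. For large $m$, all three bounds are below $L^4m^{-\d^2/4}$.
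\end{proof}

\subsection{Two layers}

\begin{proof}[Proof of Proposition~\ref{prop: two}]
The first layer implements a slab hash, as in \cite{DIIM}. Write $\La=\log m$, and cut the real line by a grid of step $\d/(2\La)$ that spans $[-\sqrt\La,\sqrt\La]$. For $w\sim\gamma$ and distinct $x,x'\in X$, the numbers $\ip{w}{x}$ and $\ip{w}{x'}$ fall in the same interval with probability at most $2m^{-1/2}+1/(2\La)\le1/\La$. By Chernoff's inequality, there are $T=\lceil C\La\log K\rceil$ directions such that any two points share an interval in at most $2T/\La$ of them.

Use one threshold neuron for each direction and each grid point. This takes at most $C\La^{5/2}\d^{-1}\log K\le m$ neurons. The indicators of the intervals are affine functions of their outputs. Divided by $\sqrt T$, these indicators form unit vectors with inner products at most $2/\La$. Apply Theorem~\ref{thm: main}(ii) to them with squared separation $2-4/\La$, and absorb the affine map into the second layer.
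\end{proof}

\subsection{One fitted layer}
Theorem~\ref{thm: mean} follows from an economical covering of the data by caps that contain few points each. Covers of this kind are known with constants that depend on the dimension \cite{Sole}. We need a bound that is independent of it.

\begin{lemma}[Balanced caps]\label{lem: caps}
Let $X$ be as in Theorem~\ref{thm: mean}, and let $1\le k<K$. There is a random open halfspace that always contains at most $k$ points of $X$, and contains each given point of $X$ with probability at least $c\d^2k/K$.
\end{lemma}

\begin{proof}
For a vector $w$, let $b(w)$ be the maximum of $1$ and the $(k+1)$-st largest of the numbers $\ip{w}{x}$, $x\in X$. The halfspace $H_w:=\{\ip{w}{\cdot}>b(w)\}$ contains at most $k$ data points. We will draw $w$ from the normalization of the measure
$$
d\sigma(w):=b(w)\,e^{b(w)^2/2}\,d\gamma(w).
$$

Fix $x\in X$, write $w=w^\perp+tx$ with $w^\perp\perp x$, and fix $w^\perp$. Let $\beta(t)$ be the maximum of $1$ and the $k$-th largest of the numbers $\ip{w}{x'}$, $x'\ne x$. Then $x\in H_w$ exactly when $t>\beta(t)$, and in that case $b(w)=\beta(t)$. The function $\beta$ is piecewise linear with slopes in $[-1,1-\d^2/2]$. So $t-\beta(t)$ is increasing and has a unique zero $t_0\ge1$. We claim that
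$$
\frac1{2e^2}\le\int_{t_0}^\infty\beta(t)\,e^{-(t^2-\beta(t)^2)/2}\,dt\le\frac2{\d^2}.
$$
For the lower bound, note that on $[t_0,t_0+1/t_0]$ we have $\beta\ge\max(1,t_0-1/t_0)\ge t_0/2$ and $t^2-\beta^2\le4$. For the upper bound, note that for $t>t_0$ the derivative of $(t^2-\beta^2)/2$ is $t-\beta\beta'\ge\beta\d^2/2$.

Averaging over $w^\perp$ gives $c\le\sigma\{w:x\in H_w\}\le1/\d^2$. For almost every $w$ with $b(w)>1$, the halfspace $H_w$ contains exactly $k$ data points. Summing over $x$, we get $\sigma\{b>1\}\le K/(\d^2k)$. Since $\sigma\{b=1\}\le\sqrt e$, the total mass of $\sigma$ is at most $CK/(\d^2k)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: mean}]
Put $k:=\lceil CK\log K/(\d^2m)\rceil$. If $k\ge K$, a constant layer will do. Otherwise, $m$ independent halfspaces $H_i$ from Lemma~\ref{lem: caps} cover $X$ with positive probability. Fix such a cover, and let $\Phi(x)_i:=\one_{\{x\in H_i\}}$ and $v_x:=\Phi(x)/\|\Phi(x)\|_2$.

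Each coordinate is nonzero for at most $k$ of the vectors $v_x$. By the Cauchy--Schwarz inequality, for any coefficients $a_x$,
$$
\Big\|\sum_xa_xv_x\Big\|_2^2\le k\sum_i\sum_xa_x^2(v_x)_i^2=k\sum_xa_x^2 .
$$
By duality, $\sum_{x'}\ip{v_x}{v_{x'}}^2\le k$ for each $x$. The term $x'=x$ equals $1$, so the other terms sum to at most $k-1\le CK\log K/(\d^2m)$.
\end{proof}

\end{document}
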